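# Fault-tolerant Model Predictive Control for Triaxial Spacecraft: A Sharp Criterion for Stuck Thrusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stuck thruster may apply a torque that the remaining thrusters cannot cancel. This article asks which known failures still permit position tracking, with ultimate bounds on the error and the spin that do not depend on the initial state. For distinct principal moments and generically placed working thrusters, of which there may be only one, the sign of an explicit number $\gamma$ decides the question. If $\gamma>0$, a Model Predictive Control (MPC) law tracks all references of small enough acceleration from every initial state, provided the sampling period is short enough for the initial spin. If $\gamma<0$, the spin diverges from an open set of initial states under every input. If $\gamma=0$, an arbitrarily small change of the fault torque makes $\gamma$ negative. When the fault torque can be cancelled with margin and the residual force has a component along the intermediate axis, the error bound can be made arbitrarily small.

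## I. Introduction

A spacecraft with a failed thruster must still reach a servicing point or a disposal trajectory. Valves that stick open are especially harmful, because the vehicle may then be unable to coast.

The classical theory covers vehicles that can coast. Bonnard [2] and Crouch [3] characterized attitude controllability with paired jets, and Lynch [4] treated a planar body with one-sided thrusters. Caillau et al. [5] allow zero to lie on the boundary of the input set when the drift is periodic. Uncontrolled motion under a constant body-fixed torque is studied in [6]. To our knowledge, no sharp criterion is available for recovering a spacecraft whose torque set excludes zero.

Pong et al. [7] applied MPC to position and attitude control after thruster failures. The work closest to ours is that of Stöckner, Roque, Charitidou and Dimarogonas [1]. Following an idea from quadrotor control [8], they spin the vehicle so that the uncompensated force holds it on a small orbit around the reference. Their main result [1, Thm. 2] bounds the ultimate error by the orbit radius plus a sampling term. It assumes that a torque-free force along a principal axis is interior to the six-dimensional input set, which requires at least six working thrusters. It also assumes initial feasibility, and its stability analysis concerns an Euler discretization. More recent work optimizes thruster layouts [9], plans for failures that switch thrusters off [10], and achieves practical tracking with strictly positive thrust but unbounded, independent attitude control [11].

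In this work the hypothesis of [1] is replaced by a sharp condition, and initial feasibility is proved rather than assumed. All results concern the continuous-time plant with sample-and-hold inputs and a sufficiently short sampling period.

- For distinct moments and generic working thrusters, Theorem 2 shows that tracking with bounded spin is possible if $\gamma>0$ and impossible if $\gamma<0$. The positive case includes failures with one working thruster and a torque that never vanishes. Here the error bound and the allowed reference acceleration are determined by the failure.
- Theorem 3 treats fault torques that can be cancelled with margin. Under the actuation hypothesis of [1], it attains any bound above the orbit radius of [1] from every initial state. Arbitrarily small errors remain attainable without the principal-axis alignment, and generically with one working thruster.

*Notation:* The vectors $\mathbf e_1,\mathbf e_2,\mathbf e_3$ form the standard basis, and $\omega^\times y=\omega\times y$. The relative interior of a convex set $\mathcal U$ is $\mathcal U^\circ$. A function *takes both signs* on a set if it is positive at one point and negative at another. Integrals in $\phi$ without limits are over one period $2\pi$.

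## II. Background

We use the model of [1], with state $\xi=(p,v,R,\omega)$:

$$\dot p=v,\qquad \dot v=m^{-1}Rf,\qquad \dot R=R\omega^\times,\qquad J\dot\omega=-\omega\times J\omega+\tau. \tag{1}$$

Here $R\in SO(3)$ maps body to inertial coordinates and $J=\mathrm{diag}(j_1,j_2,j_3)$. We call $\omega$ the *rate*. The failed thrusters produce a known constant wrench $u^{\rm fault}$, so that

$$u=(f,\tau)\in\mathcal U=u^{\rm fault}+\sum_{i\ \rm working}[0,f^{\max}]\,D_i. \tag{2}$$

Each $D_i\in\mathbb R^6$ is the wrench of a point force. Its force part is therefore nonzero and orthogonal to its torque part.

When $j_1<j_2<j_3$, set

$$k_1=\frac{j_3-j_2}{j_1},\quad k_2=\frac{j_3-j_1}{j_2},\quad k_3=\frac{j_2-j_1}{j_3},\quad s_i=\sqrt{\frac{k_1k_2k_3}{k_i}}.$$

With $w_i=s_i\omega_i$ and $b_i=s_i\tau_i/j_i$, the rate equation becomes

$$\dot w=E(w)+b,\qquad E(w)=(-w_2w_3,\ w_1w_3,\ -w_1w_2),\qquad b\in\mathcal B, \tag{3}$$

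where $\mathcal B$ is the image of $\mathcal U$. We also use $x=(w_1-w_3)/2$, $y=(w_1+w_3)/2$ and $z=w_2$, and define $b_x,b_y,b_z$ from $b$ in the same way. Then

$$\dot x=zx+b_x,\qquad \dot y=-zy+b_y,\qquad \dot z=y^2-x^2+b_z. \tag{4}$$

The norm $\rho=(x^2+y^2+z^2)^{1/2}$ grows at most linearly in time.

**Assumption 1.** The moments satisfy $j_1<j_2<j_3$, and none of $b_x,b_y,b_z$ is constant on $\mathcal B$.

The second condition holds as soon as the torque of one working thruster avoids three fixed planes. It does not involve $u^{\rm fault}$.

**Assumption 2.** The reference $\chi:\mathbb R_{\ge0}\to\mathbb R^3$ is known, and $\dot\chi$ is Lipschitz with constant $a$.

Inputs are held constant between the instants $t_k=k\delta$. The controller of [1] drives the rate to a prescribed value, and we keep a spin bound in the objective.

**Problem 1.** Let $r_s,\bar\omega,a>0$. For each $\omega_0>0$, find $\delta_0>0$ with the following property. For every $\delta\le\delta_0$ and every reference satisfying Asm. 2, a sample-and-hold feedback with values in $\mathcal U$ makes every solution of (1) with $\|\omega(0)\|\le\omega_0$ satisfy

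$$\|p(t)-\chi(t)\|\le r_s,\qquad \|\omega(t)\|\le\bar\omega \tag{5}$$

for all sufficiently large $t$.

The initial position, velocity and attitude are unrestricted, and $r_s,\bar\omega,a$ do not depend on $\omega_0$. A failure is *tolerable* if Problem 1 is solvable for some $r_s,\bar\omega,a>0$.

## III. Control Design

A steady torque-free spin need not exist after a failure. Sec. III-A generalizes the orbit of [1] to tumbling motions, and Sec. III-B builds the MPC on it.

### A. Orbit Dynamics

An input is *admissible* if it is piecewise constant with values in $\mathcal U^\circ$. Unless stated otherwise, steering refers to admissible inputs. An admissible input is *regular* if the linearization of (1) along its trajectory is controllable, with input variations in $\mathcal D=\mathrm{span}(\mathcal U-\mathcal U)$. By the symmetries of (1), regularity depends on the initial state only through the rate. An admissible input that contains a regular subarc is regular.

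A *loop* at $\omega^*$ is an admissible input on some interval $[0,T]$ that returns the rate $\omega^*$ to itself. It takes $(0,0,I,\omega^*)$ to a state $(d,\nu,Q,\omega^*)$. An *orbit* is a regular loop together with $p^*,v^*\in\mathbb R^3$ such that

$$v^*+\nu=Qv^*,\qquad p^*+Tv^*+d=Qp^*. \tag{6}$$

It therefore takes $(p^*,v^*,I,\omega^*)$ to $(Qp^*,Qv^*,Q,\omega^*)$. Its *radius* and *spin* are the maxima of $\|p\|$ and $\|\omega\|$ along this trajectory.

For a triple $(\omega^*,p^*,v^*)$, the error of the orbit center is

$$e=(e_p,e_v)=(p-Rp^*-\chi,\ \ v-Rv^*-\dot\chi). \tag{7}$$

The triple is *valid* for $(r_s,\bar\omega,a)$ if, for every small enough $\delta$, there are $N\ge1$ and $\varepsilon>0$ with two properties. Both must hold for every reference satisfying Asm. 2, every sampling instant and every state with $\omega=\omega^*$.

- For each $\mu\in\mathbb R^6$ with $\|\mu\|\le\varepsilon$, some $N$ held inputs return the rate to $\omega^*$ and give
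$$e^+=(e_p+N\delta\,e_v,\ e_v)+\mu. \tag{8}$$
- If $e=\mu=0$, these inputs can be chosen so that (5) holds throughout.

### B. Model Predictive Control

Fix finitely many valid triples. The terminal set $\mathcal T(t)$ consists of the states with $\omega=\omega^*$ and $e=0$ for one of them. It does not constrain the attitude. At time $t_k$, solve the following problem over integers $0\le n<L$ and inputs $u_0,\dots,u_{L-1}\in\mathcal U$:

$$\begin{aligned}\text{min. }\ &n\\ \text{s.t. }\ &\xi\text{ solves (1) from the measured state, with input }u_i\text{ on }[t_{k+i},t_{k+i+1}),\\ &\text{(5) holds on }[t_{k+n},t_{k+L}],\\ &\xi(t_{k+L})\in\mathcal T(t_{k+L}).\end{aligned} \tag{9}$$

The controller applies $u_0$ from any minimizer. Treating the horizon as a decision variable goes back to [12].

## IV. Theoretical Analysis

We construct the terminal controller in Sec. IV-A and decide when the rate can be recovered in Sec. IV-B. Sec. IV-C supplies the terminal set, and Sec. IV-D states the main results. All proofs are in Sec. VII.

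### A. Terminal controller

**Lemma 1.** Suppose that Asm. 1 holds or that $\mathcal U$ has nonempty interior in $\mathbb R^6$.

1. From every state there are regular inputs of every positive duration.
2. If $\mathcal U^\circ$ contains an input with $\tau=0$, or, under Asm. 1, one with $b_x=b_y=0$, then every rate can be steered to every other.

**Lemma 2.** Let a regular input steer $\xi_0$ to $\xi_1$ in time $T$, and let $\sigma>0$. There are neighborhoods $\mathcal N_0$ of $\xi_0$ and $\mathcal N_1$ of $\xi_1$ such that the following holds for all small $\delta$. Every point of $\mathcal N_0$ can be taken to every point of $\mathcal N_1$ by $\lceil T/\delta\rceil$ held inputs, while staying within $\sigma$ of the original path.

**Lemma 3.**

1. If $r_s$ and $\bar\omega$ exceed the radius and spin of an orbit, then its triple is valid for all small $a>0$.
2. Let $\omega^*\ne0$ lie along a principal axis, and let $f^0\perp\omega^*$. Suppose that $(f^0+g,0)\in\mathrm{Int}(\mathcal U)$ whenever $\|g\|\le ma$. Set $p^*=-f^0/(m\|\omega^*\|^2)$ and $v^*=\omega^*\times p^*$. This triple is valid for $(r_s,\|\omega^*\|,a)$ whenever $r_s>\|p^*\|$.

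### B. Rate recovery

Let $\mathcal G$ consist of the four maps $(x,y,z)\mapsto(\pm x,\pm y,z)$. They preserve the drift of (4) and permute the four wedges on which $xy\neq0$. In the wedge $\mathcal W=\{w_1>|w_3|\}$, put

$$P=\sqrt{w_1^2+w_2^2},\qquad \kappa=\frac{\sqrt{w_2^2+w_3^2}}{P}<1,\qquad S=w_1^2-w_3^2=P^2(1-\kappa^2).$$

Torque-free motion preserves these quantities and follows the curve

$$w=P(\Delta_\kappa,\ \kappa\sin\phi,\ \kappa\cos\phi),\qquad \Delta_\kappa=\sqrt{1-\kappa^2\sin^2\phi}.$$

For $\kappa\in[0,1]$, define

$$n_\kappa(\phi)=\Big(-\kappa,\ \frac{(1-\kappa^2)\sin\phi}{\Delta_\kappa},\ \frac{\cos\phi}{\Delta_\kappa}\Big),\qquad \Gamma(\mathcal B,\kappa)=\int\max_{b\in\mathcal B}\,n_\kappa(\phi)^Tb\ d\phi. \tag{10}$$

The entries of $n_\kappa$ are bounded by one, so $\Gamma$ is continuous by dominated convergence. The *fault margin* is

$$\gamma=\min_{G\in\mathcal G}\ \min_{0\le\kappa\le1}\ \Gamma(G\mathcal B,\kappa). \tag{11}$$

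The vector $n_\kappa$ is an outward normal of the cone on which $\kappa$ is constant. Thus $\gamma>0$ says that the torque can produce a net outward push across every such cone. Averaging a control system over a fast period is a standard device [13]. Here it applies only away from the planes $xy=0$, where the period becomes infinite, and Lemma 5 handles the remaining region.

To define a *turn*, choose $\phi(0)$ with $w_3+iw_2=\kappa Pe^{i\phi(0)}$, let $\dot\phi=w_1$, and stop when $\phi$ has increased by $2\pi$. Within a turn, inputs may be regarded as functions of $\phi$.

**Lemma 4.** Fix $0<\underline\kappa<\bar\kappa<1$. From a point of $\mathcal W$ with $\kappa\le\bar\kappa$ and $P$ large, every measurable input completes a turn in time $O(1/P)$. During the turn, $P^2$ changes by $O(1)$ and $\kappa$ by $O(P^{-2})$. The final values satisfy

$$(P^+)^2-P^2=2\int\Big(b_1+\frac{\kappa\sin\phi}{\Delta_\kappa}\,b_2\Big)d\phi+O(P^{-2}), \tag{12}$$

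$$S^+-S=2\int\Big(b_1-\frac{\kappa\cos\phi}{\Delta_\kappa}\,b_3\Big)d\phi+O(P^{-2}), \tag{13}$$

$$P^2(\kappa^+-\kappa)\ge\int n_\kappa^Tb\ d\phi+O(P^{-2}), \tag{14}$$

with equality in (14) if $\kappa\ge\underline\kappa$. The constants depend only on $\underline\kappa$, $\bar\kappa$ and $\mathcal B$.

**Lemma 5.** Let Asm. 1 hold and $\gamma>0$. There are $\eta,\rho_0>0$ such that every rate can be steered to a point where $\rho\le\rho_0$ or $|xy|\ge\eta\rho^2$.

**Proposition 1.** Let Asm. 1 hold.

1. If $\gamma>0$, every rate can be steered into one fixed ball.
2. If $\gamma<0$, there is a nonempty open set of initial rates from which $\|\omega(t)\|\to\infty$ under every measurable input with values in $\mathcal U$.

### C. Terminal set

The next result shows that recovering the rate is the only obstacle. The translational motion imposes no further condition.

**Proposition 2.** Let Asm. 1 hold and $\gamma>0$. There are finitely many orbits such that every rate can be steered to the base rate $\omega^*$ of one of them.

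A steady principal-axis spin cannot cancel a force that has components along all three axes. Small orbits can instead be built from the classical flips about the intermediate axis [14].

**Proposition 3.** Let Asm. 1 hold, and let $(f^0,0)\in\mathcal U^\circ$ with $f^0_2\neq0$. For every large $\Omega$ there is an orbit with spin $O(\Omega)$ and radius $O(\Omega^{-2}\log^2\Omega)$.

### D. Recursive Feasibility and Convergence Analysis

**Theorem 1.** Suppose that Asm. 1 holds or that $\mathcal U$ has nonempty interior. Let the triples defining $\mathcal T$ be valid for $(r_s,\bar\omega,a)$, and suppose that every rate can be steered to one of their base rates. For each $\omega_0$ and all small enough $\delta$, problem (9) is feasible at every initial state with $\|\omega(0)\|\le\omega_0$. It remains feasible, and the MPC solves Problem 1.

**Theorem 2 (main result).** Consider (1)–(2) under Asm. 1.

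1. If $\gamma>0$, the failure is tolerable: the MPC (9) solves Problem 1 for some $r_s,\bar\omega,a>0$.
2. If $\gamma<0$, the failure is not tolerable, whatever the controller.
3. All failures with the same working thrusters and fault wrench in some neighborhood of $u^{\rm fault}$ are tolerable if and only if $\gamma>0$.

In particular, $\gamma>0$ whenever $\tau_1$ and $\tau_3$ each take both signs on $\mathcal U$.

**Theorem 3.** Suppose that $(f^0,0)\in\mathcal U^\circ$.

1. Let Asm. 1 hold and $f_2^0\ne0$. There is $C$ such that, for every large $\bar\omega$, the MPC solves Problem 1 with $r_s=C\bar\omega^{-2}\log^2\bar\omega$ and some $a>0$.
2. Let $J$ be arbitrary and $f^0$ be orthogonal to a principal axis. Let $a>0$ satisfy $(f^0+g,0)\in\mathrm{Int}(\mathcal U)$ for all $\|g\|\le ma$. Then the MPC solves Problem 1 for every $\bar\omega>0$ and every $r_s>\|f^0\|/(m\bar\omega^2)$.

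In both cases, $\delta_0$ can be chosen independently of $\omega_0$ if no principal axis is orthogonal to all attainable torques. This condition is automatic in case 2.

Case 2 contains the actuation hypothesis of [1], and $\|f^0\|/(m\bar\omega^2)$ is the radius used there. If a torque-free input is interior to $\mathcal U$, one of the two cases always applies, since every force is orthogonal to a principal axis when two moments coincide. Every $r_s>0$ is then attainable with no alignment condition.

**Remark 1.** The dependence of $\delta_0$ on $\omega_0$ cannot be removed from Theorem 2. If $\tau_1$ or $\tau_3$ never vanishes on $\mathcal U$, then for each fixed $\delta$ some initial rates diverge under all held inputs.

**Remark 2.** If zero force is unattainable, every solution of Problem 1 has $r_s\ge c/(1+\bar\omega^2)$, where $c>0$ depends only on $m$, $J$ and $\mathcal U$. Case 1 of Theorem 3 is then optimal up to the logarithmic factor.

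## V. Numerical Results

We evaluate the criterion by hand for the 16-thruster spacecraft of [1]. Its principal moments are $0.2$, $0.25$ and $0.3\ \mathrm{kg\,m^2}$, and $f^{\max}=1.75$ N. Only thrusters 13–16 act about the minor axis, each with a lever arm of $0.12$ m. The others can produce $\tau_3=\pm0.35$ N m with $\tau_2=0$, and these are the extreme values of $\tau_3$.

*A tolerable failure.* Let thruster 14 stick fully open and thrusters 13, 15 and 16 stick closed. Then $\tau_1\equiv0.21$ N m, and no working thruster opposes it. The hypothesis of [1] fails, but Asm. 1 holds. Writing $\bar b_3=\max_{\mathcal B}b_3$, we find $\bar b_3/b_1=\frac53\sqrt{2/3}>1.36$. Choosing $b_2=0$ and $b_3=\bar b_3\,\mathrm{sign}(\cos\phi)$ in (10) gives

$$\Gamma(\mathcal B,\kappa)\ge4\bar b_3\,\frac{\arcsin\kappa}{\kappa}-2\pi\kappa b_1 .$$

This is positive, because $\sin^2\theta/\theta\le\sin1$ on $(0,\pi/2]$ and $\frac\pi2\sin1<1.33$. Each of the other three sets $G\mathcal B$ contains a point with negative first coordinate, so its $\Gamma$ is positive by (16) below. Hence $\gamma>0$.

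*An intolerable failure.* If thruster 15 is stuck fully open instead of closed, $b_1$ doubles. Then $\Gamma(\mathcal B,1)=2\pi(\bar b_3-b_1)<0$.

*One working thruster.* For any distinct moments, let $\mathcal B$ be the segment from $(2,1,-1)$ to $(-1,2,3)$. Asm. 1 holds, and $b_1$ and $b_3$ take both signs. The failure is therefore tolerable, although the torque never vanishes.

## VI. Conclusions and Future Work

For a triaxial spacecraft with generic working thrusters, the sign of the margin (11) decides whether a known failure permits position tracking with bounded spin, apart from the borderline $\gamma=0$. Neither full actuation nor cancellation of the fault torque is necessary.

The controller is nominal, and (9) is a nonconvex problem with a free horizon. We do not claim Lyapunov stability, robustness to model error or real-time solvability. The constants $r_s,\bar\omega,a$ in Theorem 2 are not explicit. Finding the smallest attainable error when the fault torque cannot be cancelled remains open.

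## VII. Appendix: Proofs

We use three standard facts about analytic control-affine systems on connected manifolds, with admissible inputs. Suppose that the ideal generated by the control fields in the Lie algebra of the system has full rank everywhere.

- **(F1)** The set reachable from a point in exactly time $T>0$ has nonempty interior [15].
- **(F2)** Every point lies in the closure of the interior of its forward reachable set, and likewise for its backward reachable set. This is Krener's theorem [16, Ch. 8].
- **(F3)** If the vector field of some input in $\mathcal U^\circ$ has a dense set of periodic points or equilibria, every point can be steered to every other. This is the theorem of Lobry and Bonnard [16, Ch. 8].

### Proof of Lemma 1

We first verify the rank condition, using symmetric products as in [17]. In the variables $V=mR^Tv$ and $M=J\omega$,

$$(\dot V,\dot M)=B(V,M)+u,\qquad B(V,M)=(V\times J^{-1}M,\ M\times J^{-1}M).$$

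The equations for $p$ and $R$ are linear in $(V,M)$. Let $F_0$ be the drift. Let $\mathcal S\subset\mathbb R^6$ be the space of constant fields in the $(V,M)$ directions that belong to the ideal. It contains $\mathcal D$. It is closed under $B$ and its polarization, because $[X,[X,F_0]]=2B(X)$ for such fields $X$. If $\mathcal S=\mathbb R^6$, the brackets $[X,F_0]$ supply the $(p,R)$ directions and the rank is full. This settles the case $\mathrm{Int}(\mathcal U)\neq\emptyset$.

Under Asm. 1, the space $\mathcal D$ contains a wrench whose scaled torque $b$ has $b_xb_yb_z\neq0$. Direct expansion gives

$$\det\big[b,\ E(b),\ DE(b)E(b)\big]=(b_3^2-b_1^2)(b_1^2+b_2^2)(b_2^2+b_3^2)\neq0.$$

Hence $\mathcal S$ projects onto all values of $M$. If $\mathcal S$ contains some $(g,0)\ne0$, polarization shows that it contains $(g\times J^{-1}M,0)$ for all $M$. Then $\mathcal S=\mathbb R^6$.

Otherwise $\mathcal S$ is the graph $V=\Lambda M$ of a linear map satisfying

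$$\Lambda(M\times J^{-1}M)=\Lambda M\times J^{-1}M.$$

Taking $M=\mathbf e_i$ shows that $\Lambda=\mathrm{diag}(l_1,l_2,l_3)$. Taking $M=\mathbf e_i+\mathbf e_j$ shows that any two of

$$(l_2-l_3)/j_1,\qquad (l_3-l_1)/j_2,\qquad (l_1-l_2)/j_3$$

sum to zero. All three therefore vanish, and $\Lambda$ is a multiple of $I$. This is impossible, since $D_i\in\mathcal S$ has a nonzero force orthogonal to its torque. So the rank condition holds for (1), and by projection for the rate equation.

For part 1, the set in (F1) is a countable union of images of smooth maps of the switching times and input values. By Sard's theorem, one of these maps is a submersion at some point. Its derivatives in the input values lie in the reachable subspace of the linearization. So do its derivatives in the switching times, which are limits of variations supported on short intervals. The corresponding input is therefore regular.

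For part 2, torque-free rate trajectories are periodic or constant on a dense set. If $b_x=b_y=0$, then $xy$ is constant. Where $xy\ne0$, the function $\ell=\frac12\log|x/y|$ satisfies

$$\dot\ell=z,\qquad \ddot\ell=b_z-2|xy|\sinh2\ell.$$

The potential is strictly convex and coercive, so all these solutions are periodic or constant. In both cases (F3) applies. ∎

### Proof of Lemma 2

By regularity, there are piecewise constant variations $\tilde u_1,\dots,\tilde u_{12}$ with values in $\mathcal D$ such that the endpoint $\Phi(\lambda)$ of $u+\sum\lambda_i\tilde u_i$ is a local diffeomorphism at $\lambda=0$. Choose a small closed ball of parameters on which $\Phi$ is an embedding, the inputs are admissible, and the paths stay within $\sigma/2$ of the original one.

Sampling these inputs, and extending them to time $\lceil T/\delta\rceil\delta$, alters them on a set of measure $O(\delta)$. For small $\delta$ and initial states near $\xi_0$, Grönwall's inequality makes the sampled paths uniformly close to the unsampled ones. The sampled endpoint map is continuous in $\lambda$ and uniformly close to $\Phi$. By homotopy invariance of the degree, its image contains a fixed neighborhood of $\xi_1$. ∎

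### Proof of Lemma 3

*Part 1.* Apply Lemma 2 to the orbit and put $N=\lceil T/\delta\rceil$. Suppose that held inputs produce the path $(\hat p,\hat v,\hat R,\hat\omega)(s)$ from $(p^*,v^*,I,\omega^*)$. Apply them at time $t_k$ to a state with rate $\omega^*$, attitude $R_k$ and error $e$. Then $R=R_k\hat R$, $\omega=\hat\omega$, and

$$(p-\chi)(t_k+s)=R_k\hat p(s)+e_p+se_v-\psi(s),\qquad \psi(s)=\chi(t_k+s)-\chi(t_k)-s\dot\chi(t_k).$$

Here $\|\psi(s)\|\le as^2/2$ and $\|\dot\psi(s)\|\le as$. For small $a$ and $\varepsilon$, Lemma 2 lets us prescribe, at $s=N\delta$,

$$\hat p=Qp^*+R_k^T(\psi+\mu_p),\qquad \hat v=Qv^*+R_k^T(\dot\psi+\mu_v),\qquad \hat R=Q,\qquad \hat\omega=\omega^*.$$

This gives (8). If $e=0$, the error is at most the radius plus $\sigma+a(T+\delta)^2/2$, and the rate is at most the spin plus $\sigma$. Thus (5) holds for small $\sigma$ and $a$.

*Part 2.* Use zero torque, so that $\omega\equiv\omega^*$. Then

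$$\dot e_p=e_v,\qquad \dot e_v=m^{-1}R(f-f^0)-\ddot\chi.$$

Take $N=\lceil1/\delta\rceil$ and $\alpha(t_k+s)=\ddot\chi(t_k+s)+\lambda_0+s\lambda_1$, with $\lambda_0,\lambda_1\in\mathbb R^3$. On $[t_i,t_{i+1})$ apply $f=f^0+mR(t_i)^T\bar\alpha_i$, where $\bar\alpha_i$ is the mean of $\alpha$ over that interval. These inputs lie in $\mathcal U$ for all $\lambda$ in a fixed small ball.

On the $N$ intervals, the integral of $m^{-1}R(f-f^0)-\alpha$ from $t_k$ to $t$ is $O(\delta)$, uniformly in $t$, $\lambda$ and the reference. Hence (8) holds with

$$\mu=(\lambda_0/2+\lambda_1/6,\ \ \lambda_0+\lambda_1/2)+O(\delta).$$

This is an affine map of $\lambda$ that is close to a fixed invertible linear map. For small $\delta$ it covers a fixed ball, and it attains $\mu=0$ at some $\lambda=O(\delta)$. For that choice and $e=0$, we have $\|p-\chi\|\le\|p^*\|+O(\delta)$ throughout. ∎

### Proof of Lemma 4

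Put $q=e^{-i\phi}(w_3+iw_2)/P$. Then $|q|$ is the current value of $\kappa$, and $q$ is real and nonnegative at the start of the turn. From (3),

$$\frac{dP^2}{d\phi}=2\Big(b_1+\frac{w_2}{w_1}b_2\Big),\qquad \frac{dS}{d\phi}=2\Big(b_1-\frac{w_3}{w_1}b_3\Big),$$

$$P^2\frac{dq}{d\phi}=\frac{P}{w_1}e^{-i\phi}(b_3+ib_2)-q\Big(b_1+\frac{w_2}{w_1}b_2\Big).$$

While $|q|\le(1+\bar\kappa)/2$, the ratios $w_i/P$ are smooth functions of $(q,\phi)$, and $w_1/P$ is bounded away from zero. So $P^2$ changes by $O(1)$ and $q$ by $O(P^{-2})$. For large $P$, the bound on $|q|$ therefore persists for the whole turn, which lasts $O(1/P)$.

Replacing $q$ by its initial value $\kappa$ changes each right-hand side by $O(P^{-2})$. This proves (12) and (13). The real part of the third right-hand side becomes $n_\kappa^Tb$. Now (14) follows from $\kappa^+\ge\mathrm{Re}\,q^+$. If $\kappa\ge\underline\kappa$, then $\mathrm{Im}\,q^+=O(P^{-2})$ gives $\kappa^+=\mathrm{Re}\,q^++O(P^{-4})$. ∎

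### Proof of Lemma 5

From (10),

$$\Gamma(\mathcal B,1)=-2\pi\big(\min_{\mathcal B}b_x+\min_{\mathcal B}b_y\big).$$

If neither $b_x$ nor $b_y$ took both signs, some $G\in\mathcal G$ would make both nonnegative, contradicting $\gamma>0$. The map $(x,y,z)\mapsto(y,x,-z)$ preserves the drift and the claim, so we may assume that $b_y$ takes both signs. Choose $b^0\in\mathcal B^\circ$ with $b_y^0=0$.

If $b^0_x=0$, Lemma 1(2) proves the claim. Otherwise we may assume $b_x^0>0$. Choose nearby $b^\pm\in\mathcal B^\circ$ with $b_x^\pm>0$ and $\pm b_y^\pm>0$.

*Points with $x\ge0$.* If $\pm y\ge0$, apply $b=b^\pm$. Variation of constants in (4) gives $x>0$ and $\pm y>0$ for all $t>0$. Moreover,

$$\frac{d}{dt}|xy|=b_x|y|+|b_y||x|\ge2\sqrt{b_x|b_y|\,|xy|}. \tag{15}$$

Thus $|xy|\ge b_x|b_y|t^2$, while $\rho$ grows at most linearly. Eventually $|xy|\ge\eta\rho^2$, with $\eta>0$ depending only on $b^\pm$.

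*Points with $x<0$.* Set $\rho_0^2=|b_z^0|+3b^0_x$. It remains to exclude a point whose reachable set $\mathcal A$ lies in $\{x<0,\ \rho>\rho_0\}$. By (F2), the interior of $\mathcal A$ is nonempty, and it is forward invariant.

At an interior point with $\pm y>0$, apply $b^\mp$. The derivative in (15) then has the opposite sign, so $xy$ vanishes in finite time. Since $x$ stays negative, the interior of $\mathcal A$ meets the plane $y=0$. Hence $\mathcal A$ contains a disc in this plane.

Now apply $b^0$, which leaves the plane invariant. Write $(x,z)=\rho(-\sin\theta,\cos\theta)$ with $0<\theta<\pi$. For $\theta\in[\pi/4,\pi]$,

$$\rho\dot\theta=(\rho^2-b_z^0)\sin\theta-b^0_x\cos\theta\ge b_x^0(3\sin\theta-\cos\theta)\ge b^0_x.$$

Since $\int dt/\rho$ diverges, a point with $\theta\ge\pi/4$ would reach $x=0$. Therefore $\theta<\pi/4$ and $z>\rho_0/\sqrt2$ on all of $\mathcal A\cap\{y=0\}$.

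The planar vector field has divergence $z$, so the area of the disc grows exponentially along the flow. But its image stays in a disc whose radius grows linearly. This is a contradiction. ∎

### Proof of Proposition 1

*Part 1.* By Lemma 5 and symmetry, we may start in $\mathcal W$ with $xy\ge\eta\rho^2$. Since $4xy=S$ and $P^2/2\le\rho^2\le P^2$, this gives $\kappa^2\le1-2\eta$. All constants below are chosen to work for the four sets $G\mathcal B$.

For $G=\mathrm{diag}(-1,1,-1)$ in $w$-coordinates, which belongs to $\mathcal G$, we have $-n_\kappa(-\phi)=Gn_\kappa(\phi)$. Hence, for each $\kappa$, there are measurable profiles $b^\uparrow(\phi)$ and $b^\downarrow(\phi)$ in $\mathcal B$ with

$$\int n_\kappa^Tb^\uparrow\,d\phi\ge\gamma,\qquad \int n_\kappa^Tb^\downarrow\,d\phi\le-\gamma.$$

Modify both profiles on the arcs $|\phi\mp\pi/2|<\sigma$ so that they minimize $b_2\sin\phi$ there. Since $n_\kappa$ is bounded, a fixed small $\sigma$ changes these two integrals by at most $\gamma/2$.

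For either modified profile, the integral in (12) is at most

$$C_\sigma-\kappa\,\big(\max_{\mathcal B}b_2-\min_{\mathcal B}b_2\big)\int_{\pi/2-\sigma}^{\pi/2+\sigma}\frac{\sin\phi}{\Delta_\kappa}\,d\phi,$$

where $C_\sigma$ is independent of $\kappa$. By Asm. 1, this tends to $-\infty$ as $\kappa\to1$. Choose $\underline\kappa\in(0,1)$ with $\underline\kappa^2\ge1-2\eta$ such that the bound is at most $-1$ for $\kappa\ge\underline\kappa$. Fix $\underline\kappa<\kappa_1<\bar\kappa<1$.

In each turn, use the modified $b^\uparrow$ if $\kappa<\kappa_1$ and the modified $b^\downarrow$ otherwise. Lemma 4 gives a threshold $P_0$, independent of the starting point, such that the following hold in every turn with $P\ge P_0$ and $\kappa\le\bar\kappa$:

- $\kappa$ changes by less than $\min(\kappa_1-\underline\kappa,\ \bar\kappa-\kappa_1)$;
- $\kappa$ increases by at least $\gamma/(4P^2)$ if $\kappa<\kappa_1$, and decreases otherwise;
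- $P^2$ decreases by at least $1$ if $\kappa\ge\underline\kappa$.

Suppose that every turn starts with $P\ge P_0$. Then $\kappa\le\bar\kappa$ at the start of every turn. Since $P^2$ grows by $O(1)$ per turn, $\sum P^{-2}$ diverges, so $\kappa$ reaches $\kappa_1$. From then on $\kappa\ge\underline\kappa$, and $P^2$ decreases without bound, which is absurd.

So $\rho\le P<P_0$ after finitely many turns. Approximating the input in $L^1$ by an admissible one preserves $\rho<P_0$.

*Part 2.* By symmetry and continuity, we may assume that $\Gamma(\mathcal B,\cdot)\le-c<0$ on an interval $[\underline\kappa,\bar\kappa]\subset(0,1)$ of positive length. By Lemma 4, when $P$ is large, every turn that starts with $\kappa\le\bar\kappa$ ends with $\kappa^+\le\bar\kappa$.

We show that $S$ increases in each such turn. Let $h$ be the support function of $\mathcal B$. The second entry of $n_\kappa$ is odd in $\phi$ and the other entries are even. Convexity of $h$ therefore gives

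$$\frac{\Gamma(\mathcal B,\bar\kappa)}{\bar\kappa}\ge\int h\Big(-1,\,0,\,\frac{\cos\phi}{\bar\kappa\Delta_{\bar\kappa}}\Big)d\phi.$$

The function $s\mapsto h(-1,0,s)+h(-1,0,-s)$ is even and convex, hence nondecreasing in $|s|$. Also $\kappa/\Delta_\kappa\le1/(\bar\kappa\Delta_{\bar\kappa})$ for $\kappa\le\bar\kappa$. Pairing $\phi$ with $\phi+\pi$, we obtain

$$\int h\Big(-1,\,0,\,\frac{\kappa\cos\phi}{\Delta_\kappa}\Big)d\phi\le\frac{\Gamma(\mathcal B,\bar\kappa)}{\bar\kappa}\le-c.$$

By (13), $S^+\ge S+c$ for every input when $P$ is large.

Since $P^2\ge S$, each turn maps the set $\{w\in\mathcal W:\kappa\le\bar\kappa,\ S\ge S_0\}$ into itself when $S_0$ is large. This set has nonempty interior, and $S\to\infty$ along successive turns. Solutions are bounded on bounded time intervals, so the turns cover $[0,\infty)$. As $P^2$ varies by $O(1)$ within a turn, $\|\omega(t)\|\to\infty$. ∎

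### Proof of Proposition 2

*Base rates.* This is the usual construction of invariant control sets [18]. Let $\mathcal A(\omega)$ be the set of rates reachable from $\omega$, and let $\mathcal K$ be a closed ball as in Proposition 1(1). Every nonempty closed forward invariant set meets $\mathcal K$. By compactness and Zorn's lemma, $\overline{\mathcal A(\omega)}$ contains a minimal such set $\mathcal C$. Minimality gives $\overline{\mathcal A(\omega')}=\mathcal C$ for all $\omega'\in\mathcal C$.

By (F2), $\mathcal C$ has an interior point $\omega^*$. Again by (F2), all points of some nonempty open subset of $\mathcal C$ can be steered to $\omega^*$. Hence a whole neighborhood of $\omega$ can be steered to $\omega^*$, and every admissible input starting at $\omega^*$ extends to a loop. Finitely many such neighborhoods cover $\mathcal K$. It remains to find an orbit at each of the resulting rates $\omega^*$.

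*Closing the translation.* The following semigroup argument is of the type used in [19]. Let $\Sigma\subset SE(3)$ be the set of pairs $(Q,\nu)$ of regular loops at $\omega^*$. It is nonempty by Lemma 1(1). It is open, because regularity persists under small input variations and the endpoint map is a submersion. Concatenation makes it a semigroup under

$$(Q,\nu)(Q',\nu')=(QQ',\ \nu+Q\nu').$$

Its projection to $SO(3)$ is a nonempty open semigroup. For $Q$ in this projection, compactness gives $l\ge1$ with $Q^{-l}$ so close to $Q$ that it also belongs to the projection. The projection thus contains a neighborhood of $I$, and so equals $SO(3)$.

Consequently, $\mathcal V=\{\nu:(I,\nu)\in\Sigma\}$ is nonempty, open and closed under addition. Fix $0\ne\nu\in\mathcal V$. For any rotation $Q$, choose $(Q,\nu_1)$ and $(Q^{-1},\nu_2)$ in $\Sigma$. Then

$$\nu_1+lQ\nu+Q\nu_2\in\mathcal V\qquad\text{for all integers }l\ge1.$$

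So no half-space contains $\mathcal V$, and zero is interior to the convex hull of finitely many of its points. By openness these points may be taken rational. Zero is then a rational convex combination of them, and clearing denominators gives $0\in\mathcal V$.

We have found a regular loop with $Q=I$ and $\nu=0$. It satisfies (6) with $p^*=0$ and $v^*=-d/T$. ∎

### Proof of Proposition 3

Let $\omega^*=(\Omega/s_2)\mathbf e_2$, which corresponds to $(x,y,z)=(0,0,\Omega)$. All limits are taken as $\Omega\to\infty$.

*Flips.* Near $\pm\omega^*$, put $(X,Y,Z)=\Omega\,(x,\ y,\ z\mp\Omega)$ and use the time $\Omega t$. Then (4) becomes

$$X'=\pm X+\Omega^{-2}ZX+b_x,\qquad Y'=\mp Y-\Omega^{-2}ZY+b_y,\qquad Z'=\Omega^{-2}(Y^2-X^2)+b_z.$$

At $\Omega^{-2}=0$ this system is linear and diagonal with distinct eigenvalues, so Asm. 1 makes it controllable. Also $0\in\mathcal B^\circ$. The implicit function theorem, with parameter $\Omega^{-2}$, gives $c>0$ with the following property for all large $\Omega$. Any two points with $\|(X,Y,Z)\|\le c$ can be joined in time $1/\Omega$, with $(X,Y,Z)$ bounded uniformly along the way.

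The input $(f^0,0)$ produces the solution

$$x=\Omega\,\mathrm{sech}(\Omega t),\qquad y=0,\qquad z=-\Omega\tanh(\Omega t).$$

Its arc $x\ge c/(2\Omega)$ joins the two neighborhoods in time $O(\Omega^{-1}\log\Omega)$.

Starting at $\omega^*$, apply a regular input so short that the rate stays in the first neighborhood. Steer to the start of this arc, follow it, and steer to $-\omega^*$. The analogous solution in the plane $x=0$ gives a flip back to $\omega^*$. The two flips have total duration $T_0=O(\Omega^{-1}\log\Omega)$ and rates of size $O(\Omega)$.

Let $Q_1,Q_2$ be their net rotations. During a flip, the angular momentum $RJ\omega$ changes by $O(T_0)$, while its norm is of order $\Omega$. Hence $Q_i\mathbf e_2=-\mathbf e_2+o(1)$.

*Dwell times.* After the first flip, hold $(f^0,0)$ for a time $t_-$. After the second, hold it for a time $t_+$. Keep $t_-+t_+=T_1$ fixed. This is a regular loop whose net rotation is

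$$Q=Q_1\,e^{-t_-(\omega^*)^\times}\,Q_2\,e^{t_+(\omega^*)^\times}=Q_1Q_2\,e^{T_1(\omega^*)^\times}+o(1).$$

The estimate is uniform in $t_\pm$, because rotations through the same angle about nearby axes are uniformly close.

The product $Q_1Q_2$ is within $o(1)$ of a rotation about $\mathbf e_2$. Put $F=\max_{\mathcal U}\|f\|/m$. We can thus choose $T_1$ with

$$0\le T_1-\frac{2mFT_0}{|f_2^0|}\le\frac{2\pi}{\|\omega^*\|}$$

such that $Q$ is within $o(1)$ of the half turn about $\mathbf e_2$, for all $t_+\in[0,T_1]$. Its unit axis $\mathbf n=\mathbf e_2+o(1)$ then depends continuously on $t_+$.

During the two dwells, $R\mathbf e_2$ equals $-\mathbf e_2+o(1)$ and $\mathbf e_2+o(1)$, respectively. Therefore

$$\Big|\mathbf n^T\nu-\frac{f_2^0}{m}(t_+-t_-)\Big|\le FT_0+o(T_1).$$

By the choice of $T_1$, the quantity $\mathbf n^T\nu$ has opposite signs at $t_+=0$ and $t_+=T_1$. Choose $t_+$ at which it vanishes.

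*Radius.* The loop has duration $T=O(\Omega^{-1}\log\Omega)$, with $\|\nu\|\le FT$ and $\|d\|\le FT^2/2$. The inverse of $Q-I$ on $\mathbf n^\perp$ is bounded uniformly. Thus (6) is solved by

$$v^*=(Q-I)^{-1}\nu-\frac{\mathbf n^Td}{T}\,\mathbf n=O(T),\qquad p^*=(Q-I)^{-1}(Tv^*+d)=O(T^2).$$

The radius is $O(T^2)$. ∎

### Proof of Theorem 1

*Initial feasibility.* From any rate, apply a regular input and then steer to a base rate. The combined input is regular. By Lemma 2, for all small $\delta$, held inputs take a neighborhood of the initial rate exactly to that base rate. The rate equation does not involve $(p,v,R)$. Compactness of $\{\|\omega\|\le\omega_0\}$ therefore gives a single $\delta_0$, which we decrease until the validity of all triples applies.

Once $\omega=\omega^*$, use (8) with $\|\mu\|\le\varepsilon$ to bring first $e_v$ and then $e_p$ to zero in finitely many blocks of $N$ steps. One more block with $\mu=0$ satisfies (5) and ends in the terminal set. Hence (9) is feasible.

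*Recursion.* Let $(n,L)$ be optimal at $t_k$. If $n\ge1$, the shifted input sequence is feasible at $t_{k+1}$ with $(n-1,L-1)$. If $n=0$ and $L\ge2$, it is feasible with $(0,L-1)$. If $n=0$ and $L=1$, the next state lies in the terminal set, and validity supplies a solution with $(0,N)$.

The optimal value thus reaches zero in finitely many steps and stays there. From then on, (5) holds on every sampling interval. ∎

### Proof of Theorem 2

For part 1, take the orbits of Proposition 2. Choose $r_s$ and $\bar\omega$ above all their radii and spins. By Lemma 3(1), their triples are valid for a common $a>0$, so Theorem 1 applies. Part 2 follows from Proposition 1(2).

For the remaining claims, note that $\int n_\kappa\,d\phi=-2\pi\kappa\,\mathbf e_1$. Also, $\Gamma(G\mathcal B,0)$ is the integral over $[0,\pi]$ of the width of $G\mathcal B$ in the direction $(0,\sin\phi,\cos\phi)$. This is positive because $b_2$ is not constant. Using a constant $b$ in (10) for the second inequality, we have

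$$\Gamma(G\mathcal B,0)>0,\qquad \Gamma(G\mathcal B,\kappa)\ge-2\pi\kappa\min_{b\in G\mathcal B}b_1. \tag{16}$$

If $\tau_1$ and $\tau_3$ take both signs, this minimum is negative for every $G$, and so $\gamma>0$.

Finally, changing $u^{\rm fault}$ translates $\mathcal B$, preserves Asm. 1 and changes $\gamma$ continuously. So $\gamma>0$ implies that all nearby failures are tolerable. If $\gamma\le0$, then by (16) we have $\Gamma(G\mathcal B,\kappa)\le0$ for some $G$ and some $\kappa>0$. Translating $G\mathcal B$ by $\varepsilon\mathbf e_1$ lowers this value by $2\pi\kappa\varepsilon$. By part 2, the resulting failure is not tolerable for any $\varepsilon>0$. ∎

### Proof of Theorem 3

By Lemma 1(2), every rate can be steered to every other. Case 1 now follows from Proposition 3, with $\Omega$ a fixed multiple of $\bar\omega$, together with Lemma 3(1) and Theorem 1. Case 2 follows from Lemma 3(2), with $\|\omega^*\|=\bar\omega$, and Theorem 1.

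For the last claim, fix any $\delta>0$ and any nonzero initial rate. The time average of its torque-free trajectory is a nonzero vector along a principal axis. Indeed, the trajectory is constant, converges to a nonzero equilibrium, or circles a principal axis symmetrically with a component of fixed sign along it.

The attainable torques form a neighborhood of zero in their span. By hypothesis, one of them, $\tau$, therefore has negative inner product with this average. Hence $\int_{t_k}^{t_{k+1}}\tau^T\omega\,dt<0$ for some $k$. Using zero torque until $t_k$ and then holding $\varepsilon\tau$ for one period lowers the rotational energy, for small $\varepsilon>0$.

The closure of the set of rates reachable at sampling instants is invariant under held inputs. Its point of least energy must thus be $\omega=0$. So held inputs reach $\|\omega\|\le1$ from every rate. The proof of Theorem 1 then applies to all initial states, with the $\delta_0$ obtained for $\omega_0=1$. ∎

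### Proofs of Remarks 1 and 2

For Remark 1, we may assume by symmetry that $b_1\ge c>0$ on $\mathcal B$. Apply Lemma 4 with $\underline\kappa=1/8$ and $\bar\kappa=3/4$. A turn with constant input and $\kappa\le\bar\kappa$ gives $S^+-S=4\pi b_1+O(P^{-2})$. If also $\kappa\ge\underline\kappa$, it gives $P^2(\kappa^+-\kappa)=-2\pi\kappa b_1+O(P^{-2})$. In an arbitrary turn, both quantities are $O(1)$.

Fix a large integer $K$. When $P$ is large enough, a block of $K$ turns lasts less than $\delta$ and contains at most one input switch. Each block starting with $\kappa\le1/2$ then increases $S$ by at least $1$. It changes $\kappa$ by $O(P^{-2})$, and decreases $\kappa$ if it starts in $[1/4,1/2]$. Divergence follows as in the proof of Proposition 1(2).

For Remark 2, choose a unit vector $\mathbf n$ with $\mathbf n^Tf\ge c_0>0$ on $\mathcal U$. Take $\chi=0$ and put $\beta=R\mathbf n$. Once (5) holds, (1) gives $\|\ddot\beta\|\le C(1+\bar\omega^2)$, and so

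$$\frac{d}{dt}\big(\beta^Tv-\dot\beta^Tp\big)\ge\frac{c_0}{m}-C(1+\bar\omega^2)\,r_s.$$

Since $p$ and $\ddot p$ are bounded, so is $v$. The differentiated quantity is therefore bounded, and the right-hand side cannot be positive. ∎
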